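\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\hth}{\widehat\theta}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A comparison principle for maximum likelihood estimators based on block maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the block maxima method, maximum likelihood estimators (MLE) are computed in a Generalized Extreme Value (GEV) model that is in general misspecified. The existing distribution theory is asymptotic and requires the model error to be at most of the order of the sampling error. We show that the effect of the misspecification can be bounded exactly. For $k\geq3$ distinct observations and every shape in $(-1,k-1)$, the GEV profile score is increasing in the convex transform order of the data. For independent maxima with a common smooth distribution, any given bounds on the local (penultimate) shape therefore yield sharp bounds on the law of the shape MLE, computed over a compact subinterval of $(-1,k-1)$, together with finite-sample confidence intervals. When the local shape is monotone and the fitted shape lies in $(-1,1]$, a second comparison controls all quantiles beyond the largest observation. We deduce a one-sided Wilks theorem with no bias condition. If the local shape is non-increasing and fitted shapes are restricted to a compact subinterval of $(-1/2,1]$, the usual profile likelihood upper limit for a return level beyond the data keeps its nominal level as $k\to\infty$, uniformly in the distribution, the block size and the return period.
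\end{abstract}

\noindent{\bf Key words}: block maxima method, convex transform order, extreme value index, finite-sample inference, maximum likelihood estimator, profile likelihood, return level.

\section{Introduction}

The Block Maxima (BM) method of Gumbel \cite{G58} reduces a record to the maxima of $k$ blocks of size $m$, fits a Generalized Extreme Value (GEV) distribution to them, and reads return levels off the fitted tail. The fit is commonly made by maximum likelihood, and its uncertainty is reported through profile likelihood intervals (Coles \cite{C01}). For exact GEV samples, the maximum likelihood estimator (MLE) has been studied by Prescott and Walden \cite{PW80}, Smith \cite{S85}, B\"ucher and Segers \cite{BS17} and Zhang and Shaby \cite{ZS22}.

The GEV law is however only a limit as $m\to\infty$. Dombry \cite{D15} proved that the MLE remains consistent in the domain of attraction. Building on the quantile expansion of Ferreira and de Haan \cite{FdH15}, Dombry and Ferreira \cite{DF19} obtained its asymptotic normality, with an explicit bias, when $\sqrt k\,A(m)$ converges, where $A$ is the second order rate. Carl, Padoan and Rizzelli \cite{CPR25} extended this theory to the global maximizer, to time series and to return levels, again with a model error of order at most $k^{-1/2}$. We refer to B\"ucher and Zhou \cite{BZ21} for a survey.

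These results leave a basic question open. The block size is often dictated by the calendar, $k$ is a few dozen, and nothing forces the model error to be as small as $k^{-1/2}$. Belzile and Davison \cite{BD26} recently argued that the asymptotic theory is of limited practical use, in part because it gives no access to the bias in finite samples. What does the GEV likelihood guarantee at a given block size?

We answer by showing that this likelihood preserves order. Making the sample more convex in the sense of van Zwet \cite{vZ64} increases the profile score, at every shape in $(-1,k-1)$ (Theorem~\ref{th1}). For smooth distributions, the law of the shape MLE, computed over a compact part of this range, is thus monotone in the local shape function of the penultimate approximation (Smith \cite{S87}). Over the infinite-dimensional class defined by two bounds on that function, the worst cases are two explicit distributions, for every $k\geq3$ and $m\geq1$ (Theorem~\ref{th2}). This gives finite-sample confidence intervals for the extreme value index. It also shows that the bias of Dombry and Ferreira is the asymptotic worst case over a class of distributions that need not satisfy a second order condition (Corollary~\ref{cor}).

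We then turn to extrapolation. If the local shape is non-increasing and the fitted shape is in $(-1,1]$, the true quantile function beyond the data lies below that of an exact GEV model which produces the same fit from the same uniform variables (Theorem~\ref{th3}). We deduce that, for fitted shapes in a compact subinterval of $(-1/2,1]$, the ordinary profile likelihood upper limit for a return level beyond the data is valid as $k\to\infty$, however large the bias and however long the return period (Theorem~\ref{th4}). The assumption holds at every block size for the Generalized Pareto laws with index in $[-1,1]$, and for the Weibull laws with shape at most one that are often used for daily rainfall.

The use of transform orders to export a parametric guarantee to a nonparametric class goes back to reliability theory: see Barlow and Proschan \cite{BP66} on exponential tolerance limits and Bickel and Doksum \cite{BD69} on tests based on spacings. The statistics treated there are explicit functions of the order statistics. In Extreme Value Theory, Boucheron and Thomas \cite{BT15} gave non-asymptotic bounds for Hill's estimator under a von Mises condition, and Lam and Mottet \cite{LM17} bounded tail quantities under a shape constraint. The difficulty here is that the MLE is an implicit function of the data, defined by a non-concave likelihood with two nuisance parameters and a moving support. Our proofs rest on counting the sign changes of the derivatives of the GEV scores, in the spirit of the theory of Chebyshev systems (Karlin and Studden \cite{KS66}).

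Section~\ref{sec2} gives the framework and the main results. Section~\ref{sec3} compares them with the asymptotic theory and applies them to classical distributions. The proofs are in Section~\ref{sec4}, and two Taylor expansions are deferred to Appendix~\ref{app}.

\section{Behaviour of MLE at a given block size}\label{sec2}

\subsection{Framework and notations}

We work on the Gumbel scale. Let $\Lambda(z)=\exp(-e^{-z})$ and, for $\theta=(\gamma,\mu,\sigma)\in\bbR^2\times(0,\infty)$,
\[
q_\gamma(z)=\int_0^ze^{\gamma w}\,dw,\qquad Q_\theta(z)=\mu+\sigma q_\gamma(z).
\]
The GEV law with parameter $\theta$ is the image of $\Lambda$ under $Q_\theta$. For $x\in Q_\theta(\bbR)$, we call $z=Q_\theta^{-1}(x)$ the \emph{residual} of $x$, and the log-likelihood is
\begin{equation}\label{eq:ell}
\ell(\theta,x)=-\log\sigma-(1+\gamma)z-e^{-z}.
\end{equation}
It equals $-\infty$ for other $x$. We write $\theta_g=(g,0,1)$.

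Throughout, $k\geq3$ and a \emph{sample} is a vector $x=(x_1<\dots<x_k)$. Its log-likelihood, profile log-likelihood and profile score are
\[
L(\theta;x)=\sum_{i=1}^k\ell(\theta,x_i),\qquad L_p(\gamma;x)=\sup_{\mu,\sigma}L(\theta;x),\qquad S(\gamma;x)=\frac{\partial L_p}{\partial\gamma}(\gamma;x).
\]
A \emph{root} for $x$ is a parameter at which $L(\cdot\,;x)$ is finite and has zero gradient. This is the notion of MLE used in \cite{DF19}. For a compact interval $\Gamma\subset(-1,k-1)$, we denote by $\hg_\Gamma(x)$ the largest maximizer of $L_p(\cdot\,;x)$ on $\Gamma$. The convex transform order between samples is
\[
x\preceq y\quad\Longleftrightarrow\quad \frac{y_{i+1}-y_i}{x_{i+1}-x_i}\ \text{ is non-decreasing in } i,
\]
which means that $y$ is the image of $x$ under an increasing convex map.

We assume that the block maxima are independent and identically distributed, and list them in increasing order as
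\[
M=W(Z),\qquad\text{that is,}\quad M_i=W(Z_i),\quad 1\leq i\leq k,
\]
where $Z_1<\dots<Z_k$ are the order statistics of $k$ independent variables with law $\Lambda$. The return level with period $T$ is $W(u)$, where $\Lambda(u)=1-1/T$. Our standing smoothness assumption is that $W\in C^2(\bbR)$ and $W'>0$. The \emph{local shape} is the function
\[
\eta=W''/W'.
\]
It is constant exactly for GEV laws. Nothing else is assumed about the observations within a block.

If these observations are independent with distribution function $F$, and $V=(-1/\log F)^{\leftarrow}$, then
\begin{equation}\label{eq:eta}
W(z)=V(me^z),\qquad \eta(z)=1+\frac{tV''(t)}{V'(t)}\Big|_{t=me^z}.
\end{equation}
A change of block size only translates $\eta$. If $\eta(z)\to\gamma_0$ as $z\to\infty$, then $\gamma_0$ is the extreme value index. Under the von Mises form of the second order condition, $\eta(z)=\gamma_0+A(me^z)$, where $|A|$ is regularly varying with index $\rho\leq0$ (de Haan and Ferreira \cite[Section 2.3]{dHF06}).

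For a continuous function $a$ on $\bbR$, we finally set
\[
W[a](z)=\int_0^z\exp\Big(\int_0^wa(y)\,dy\Big)dw,\qquad Q^a_\theta=\mu+\sigma W[\gamma+a].
\]
Thus $Q_\theta^a$ has local shape $\gamma+a$, and $Q^0_\theta=Q_\theta$.

\subsection{Main results}

The first result is deterministic.

\begin{theorem}[Comparison principle]\label{th1}
Let $k\geq3$ and $-1<\gamma<k-1$.
\begin{enumerate}
\item[(a)] For every sample $x$, the function $(\mu,\sigma)\mapsto L(\gamma,\mu,\sigma;x)$ has a unique critical point. It is the global maximum and depends smoothly on $(\gamma,x)$.
\item[(b)] If $x\preceq y$, then
\[
S(\gamma;x)\leq S(\gamma;y),
\]
with equality only if $y$ is an affine image of $x$.
\end{enumerate}
\end{theorem}

The uniqueness of the maximizer in (a) is due to Zhang and Shaby \cite{ZS22}. We include a proof because its ingredients are needed for (b).

Part (b) locates the law of the misspecified MLE. For a continuous function $a$, put $Y[a]=\hg_\Gamma(W[a](Z))$. The law of $Y[a]$ depends only on $(k,\Gamma,a)$ and can be simulated. For constant $a$, it is the law of the MLE in an exact GEV sample with shape $a$.

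\begin{theorem}\label{th2}
Let $k\geq3$, let $\Gamma\subset(-1,k-1)$ be a compact interval, and let $\eta_\pm$ and $a_\pm$ be continuous functions on $\bbR$.
\begin{enumerate}
\item[(a)] If $\eta\leq\eta_+$ on $[Z_1,Z_k]$, then $\hg_\Gamma(M)\leq Y[\eta_+]$. If $\eta\geq\eta_-$ on $[Z_1,Z_k]$, then $\hg_\Gamma(M)\geq Y[\eta_-]$. In particular, $\eta_-\leq\eta\leq\eta_+$ on $\bbR$ implies
\[
\bbP(Y[\eta_-]>y)\leq\bbP(\hg_\Gamma(M)>y)\leq\bbP(Y[\eta_+]>y),\qquad y\in\bbR,
\]
and the two bounds are attained at $\eta=\eta_-$ and $\eta=\eta_+$.
\item[(b)] Let $0<\alpha<1$, and set $p_+(\gamma,y)=\bbP(Y[\gamma+a_+]\geq y)$ and $p_-(\gamma,y)=\bbP(Y[\gamma+a_-]\leq y)$. Then
\[
\mathcal I=\big\{\gamma\in\bbR:\ p_+(\gamma,\hg_\Gamma(M))>\alpha/2,\ \ p_-(\gamma,\hg_\Gamma(M))>\alpha/2\big\}
\]
is an interval, and $\bbP(\gamma_0\in\mathcal I)\geq1-\alpha$ whenever $a_-\leq\eta-\gamma_0\leq a_+$ on $\bbR$.
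\end{enumerate}
\end{theorem}

\begin{remark}
The non-regular shapes $-1<\gamma\leq-1/2$ are included. Moreover, the proof of Theorem~\ref{th1} applies unchanged to a weighted likelihood $\sum_ip_i\ell(\theta,x_i)$ with $p_i>0$ and $\sum p_i=1$, the bound $k-1$ being replaced by $1/p_1-1$. Since maxima commute with increasing maps, the comparison carries over to sliding block maxima, with weights given by the multiplicities.
\end{remark}

For extrapolation we compare $M$ with a parametric sample that is built from the same $Z$ and has the same fit. The device of solving for the parameter that reproduces an observed estimate comes from conditional simulation and fiducial inference, see Engen and Lilleg{\aa}rd \cite{EL97}. The main case of the next theorem is $a=0$.

\begin{theorem}\label{th3}
Let $k\geq3$, let $a$ be continuous, and let $\hth=(\hg,\widehat\mu,\widehat\sigma)$ be a root for $M$ with $-1<\hg<k-1$.
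\begin{enumerate}
\item[(a)] There is a unique $\theta^*$ such that $\hth$ is also a root for $Q^a_{\theta^*}(Z)$. It satisfies
\[
Q^a_{\theta^*}=\widehat\mu+\widehat\sigma\,Q^a_{\vartheta(\hg)},
\]
where the \emph{matching parameter} $\vartheta(g)$ is the unique parameter such that $\theta_g$ is a root for $Q^a_{\vartheta(g)}(Z)$.
\item[(b)] Assume $\hg\leq1$. If $\eta-a$ is non-increasing on $[Z_1,\infty)$, then
\[
W(u)\leq Q^a_{\theta^*}(u)\qquad\text{for all }u\geq Z_k.
\]
If $\eta-a$ is non-decreasing on $[Z_1,\infty)$, the reverse inequality holds.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:band}
The process $g\mapsto\vartheta(g)$ depends on $Z$ and $a$ but not on $W$, so its law is known. Let $\Gamma\subset(-1,1]$. Choose a function $\kappa$ such that, with probability at least $1-\alpha$, $Q^a_{\vartheta(g)}(u)\leq\kappa(g,u)$ for all $u$ and all $g\in\Gamma$ at which $\vartheta(g)$ exists. Then, for every $k\geq3$ and every $W$ with $\eta-a$ non-increasing, the bound
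\[
W(u)\leq\max\{M_k,\ \widehat\mu+\widehat\sigma\kappa(\hg,u)\}
\]
holds with probability at least $1-\alpha$, simultaneously for all $u$ and all roots with shape in $\Gamma$.
\end{remark}

Our last theorem says that, for $a=0$ and large $k$, the limit already used in practice needs no such calibration. Fix $c>0$. Given a root $\hth$, let $\mathcal R(\hth)$ be the connected component containing $\hth$ of
\begin{equation}\label{eq:region}
\big\{\theta:\ 2\big(L(\hth;M)-L(\theta;M)\big)\leq c^2\big\}.
\end{equation}
The profile likelihood upper limit for $W(u)$ is $U(\hth,u)=\sup\{Q_\theta(u):\theta\in\mathcal R(\hth)\}$. Using the whole set \eqref{eq:region} can only raise it. The event that this limit fails beyond the data is
\[
\mathcal B_k(W,u)=\big\{W(u)>\max\big(M_k,U(\hth,u)\big)\text{ for some root $\hth$ with }\hg\in\Gamma\big\}.
\]
Let $\mathcal D$ be the class of all $W$ whose local shape is non-increasing, and let $\Phi$ be the standard normal distribution function.

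\begin{theorem}[One-sided Wilks theorem]\label{th4}
Let $\Gamma\subset(-1/2,1]$ be a compact interval with non-empty interior. Then
\begin{equation}\label{eq:wilks}
\lim_{k\to\infty}\ \sup_{W\in\mathcal D}\ \sup_{u\in\bbR}\ \bbP\big(\mathcal B_k(W,u)\big)=1-\Phi(c),
\end{equation}
and the limit is approached by exact GEV laws. Furthermore,
\begin{equation}\label{eq:wilks3}
\limsup_{k\to\infty}\ \sup_{W\in\mathcal D}\ \bbP\Big(\bigcup_{u\in\bbR}\mathcal B_k(W,u)\Big)\leq\bbP(\chi^2_3>c^2).
\end{equation}
\end{theorem}

\begin{remark}
By \eqref{eq:eta}, membership of $\mathcal D$ does not depend on $m$. The supremum in \eqref{eq:wilks} therefore covers all block sizes, including $m=1$, and distributions arbitrarily far from the GEV family. The return period is also unrestricted. By contrast, limit theorems for extreme quantiles usually require $\log T=o(\sqrt k)$, see \cite[Chapter 4]{dHF06}.
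\end{remark}

\begin{remark}
Theorem~\ref{th4} provides no limit when there is no root with shape in $\Gamma$. By Theorem~\ref{th2}(a) and Corollary~\ref{cor} below, the maximizer over $\Gamma$ is such a root with probability tending to one if, with probability tending to one, $\eta([Z_1,Z_k])$ lies in a fixed compact subset of the interior of $\Gamma$. In the setting \eqref{eq:eta}, it suffices that $\eta(\infty)$ be interior to $\Gamma$ and that $m/\log k\to\infty$.
\end{remark}

\begin{remark}
In Theorems~\ref{th2} and~\ref{th4}, the assumptions on $W$ may be imposed on a half-line $[z_0,\infty)$ only. Modifying $W$ below $z_0$ changes the sample with probability at most $k\Lambda(z_0)$, and this term is added to the error probabilities. In the setting \eqref{eq:eta} it equals $kF(x_0)^m$, where $x_0=W(z_0)$.
\end{remark}

\section{Theoretical comparisons: exact vs asymptotic and upper vs lower limits}\label{sec3}

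We consider in turn (i) the size of the bias, (ii) its direction for classical distributions and (iii) the role of the monotonicity assumption.

\subsubsection*{(i) Worst-case bias}

Let $I_g$ be the GEV information matrix at $\theta_g$. The bias vector of \cite{DF19} is
\begin{equation}\label{eq:b}
b(g,\rho)=\int\frac{\partial^2\ell}{\partial x\,\partial\theta}(\theta_g,q_g(z))\,H_{g,\rho}(e^z)\,d\Lambda(z),\qquad H_{g,\rho}(e^z)=\int_0^ze^{gw}q_\rho(w)\,dw.
\end{equation}
Write $\mathrm{BIAS}=(I_{\gamma_0}^{-1}b(\gamma_0,\rho))_1$ and $\mathrm{VAR}=(I_{\gamma_0}^{-1})_{11}$.

\begin{corollary}\label{cor}
Let $\gamma_0$ be interior to a compact interval $\Gamma\subset(-1/2,\infty)$. Let $\rho\leq0$, $\lambda\in\bbR$ and $\eta_k(z)=\gamma_0+\lambda k^{-1/2}e^{\rho z}$. For all $y\in\bbR$, as $k\to\infty$,
\begin{align*}
\sup_{W:\ \eta\leq\eta_k}\bbP\big(\sqrt k(\hg_\Gamma(M)-\gamma_0)>y\big)&\longrightarrow1-\Phi\Big(\frac{y-\lambda\,\mathrm{BIAS}}{\sqrt{\mathrm{VAR}}}\Big),\\
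\sup_{W:\ \eta\geq\eta_k}\bbP\big(\sqrt k(\hg_\Gamma(M)-\gamma_0)\leq y\big)&\longrightarrow\Phi\Big(\frac{y-\lambda\,\mathrm{BIAS}}{\sqrt{\mathrm{VAR}}}\Big).
\end{align*}
\end{corollary}

The Gaussian law on the right is the one obtained in \cite{DF19} for a fixed distribution with $\sqrt kA(m)\to\lambda$. That theorem needs no differentiability, so it is not contained in ours. On the other hand, $\eta$ may here oscillate and is unrestricted on one side. Taking $\lambda=0$ shows that the MLE leaves a given range of the local shape, interior to $\Gamma$, by at most $O_P(k^{-1/2})$, however wide that range is.

\subsubsection*{(ii) Direction of the bias}

Consider independent observations and put $t=e^{-z}/m$. For the Generalized Pareto law with index $\xi$,
\[
\log W'(z)=\log t-\frac{1-\xi}2\,t-(1+\xi)\log\big(2\sinh(t/2)\big).
\]
A power series with non-negative coefficients is log-convex in $\log t$. Hence $\log W'$ is concave, that is $W\in\mathcal D$, for $|\xi|\leq1$. Let $W_0$ correspond to the exponential case $\xi=0$. It is log-concave, being the integral from $-\infty$ of a log-concave function. It follows that $W_0^p\in\mathcal D$ for $p\geq1$, which covers the Weibull laws with shape $1/p\leq1$.

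For all these laws Theorem~\ref{th4} applies at every block size. By Theorem~\ref{th2}, for each fixed $k$ the estimator $\hg_\Gamma(M)$ is stochastically non-increasing in $m$, and stochastically at least as large as under the limiting GEV law.

For the logistic law, $\eta(z)=t/(e^t-1)-1$ is negative and increasing, so both stochastic orderings are reversed. For the normal law, the second derivative of $\log(\Phi'/\Phi)$ is minus the variance of a truncated normal variable. Thus $-\log\Phi(x)=\int_x^\infty\Phi'/\Phi$ is log-concave, $W$ is concave and $\eta\leq0$. The shape estimate from Gaussian maxima is therefore stochastically at most that from a Gumbel sample, for all $k\geq3$ and $m\geq1$.

\subsubsection*{(iii) Upper and lower limits}

Monotonicity beyond the data cannot be checked from the data, and some assumption of this kind is unavoidable. Suppose that $\eta$ is non-decreasing. Adding $N(z-u+1)_+$ to it preserves this property, leaves the sample unchanged when $Z_k\leq u-1$, and sends $W(u)$ to infinity with $N$. Any upper limit of level $1-\alpha$ over this class is hence infinite with probability at least $1-\alpha-ke^{1-u}$. In this class Theorem~\ref{th3} gives lower limits instead. If $a_-'\leq\eta'\leq a_+'$ for known differentiable functions $a_\pm$, applying it with $a=a_+$ and with $a=a_-$ gives limits on both sides.

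\section{Main proofs}\label{sec4}

Sign changes of a sequence or a function are counted after deleting its zeros. From now on $t$ stands for $e^{-z}$.

\subsection{Sign changes of the GEV scores}

Fix $\gamma>-1$ and define
\[
v_\gamma(z)=e^{-\gamma z}\big(\partial_\gamma q_\gamma(z),\,1,\,q_\gamma(z)\big)^T,\qquad D_\sigma=\mathrm{diag}(1,1/\sigma,1/\sigma).
\]
For $h\in\bbR^3$, the function $v=h^Tv_\gamma$ satisfies $v'+\gamma v=h_1z+h_3$. These functions thus form the three-dimensional space $\mathcal V$ of solutions of $v'''+\gamma v''=0$, and $h_1=v''+\gamma v'$. In particular $v''$ is a multiple of $e^{-\gamma z}$ and has constant sign. The subspace $\mathcal V^0$ where $h_1=0$ is spanned by $1$ and $q_{-\gamma}$. It consists of the products of $t^\gamma$ with the affine functions of $q_\gamma$.

Put $s[v]=-v'+(1-t)v$ and $s_\gamma=s[v_\gamma]$. If $z$ is the residual of $x$, differentiating $Q_\theta(z)=x$ and then \eqref{eq:ell} gives
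\begin{equation}\label{eq:grad}
\frac{\partial z}{\partial x}=\frac{t^\gamma}\sigma,\qquad \nabla_\theta z=-D_\sigma v_\gamma(z),\qquad\nabla_\theta\ell(\theta,x)=D_\sigma s_\gamma(z).
\end{equation}

\begin{lemma}\label{lem:cheb}
Let $v=h^Tv_\gamma$ with $h\neq0$, and let $f=e^zs[v]'$.
\begin{enumerate}
\item[(i)] Assume $v''>0$, and either $\gamma\leq1$ or $h_1>0$. Then $f$ is strictly monotone, or strictly decreasing and then strictly increasing.
\item[(ii)] If $\gamma\leq1$, then $f$ has at most two zeros. If it has two, it changes sign at both, and $v''$ and $h_1$ are non-zero with the same sign.
\item[(iii)] If $\gamma\leq1$, then for any set of at most two points, $h$ can be chosen so that $f$ vanishes exactly at these points and changes sign at each of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=v-v'\in\mathcal V$, so that $r''=(1+\gamma)v''$ and $r''+\gamma r'=h_1$. We have
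\begin{equation}\label{eq:sprime}
s[v]'=-v''+(1-t)v'+tv=r'+tr.
\end{equation}
Hence $f=e^zr'+r$ and $f'=e^zN$, where $N=r''+(1+t)r'$. At a zero of $N$ we have $r'=-r''/(1+t)$, and therefore
\begin{equation}\label{eq:atzero}
h_1=r''\,\frac{1+t-\gamma}{1+t},\qquad N'=r''\Big(1+t-\gamma+\frac t{1+t}\Big).
\end{equation}
Under the assumptions of (i), $1+t-\gamma>0$ at every zero of $N$, so that $N'>0$ there. Thus $N$ has at most one zero, where it passes from negative to positive. This proves (i).

If $v''=0$, then $r'$ is constant, and $f$ is strictly monotone or a non-zero constant. Otherwise (i) applies to $v$ or to $-v$ when $\gamma\leq1$. If $f$ has two zeros, then $N$ vanishes between them, and \eqref{eq:atzero} gives the claim on the signs. This proves (ii).

For (iii) with two points, choose $h\neq0$ such that $f$ vanishes at both, and apply (ii). With no point, take $v=1$, for which $f=1$. With one point, take $v=q_{-\gamma}$, for which $N=(1+\gamma)(1+t-\gamma)t^\gamma>0$, and add a suitable constant to $v$.
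\end{proof}

\begin{lemma}\label{lem:cross}
Let $-1<\gamma\leq1$. Let $(z_i)$ and $(\widetilde z_i)$ be samples with empirical distribution functions $G$ and $\widetilde G$. If $(z_i-\widetilde z_i)$ has at most two sign changes, there is a unit vector $h$ such that
\[
\int|h^Ts_\gamma'(y)|\,|G(y)-\widetilde G(y)|\,dy=\frac1k\sum_{i=1}^kh^T\big(s_\gamma(z_i)-s_\gamma(\widetilde z_i)\big).
\]
Consequently, if two different samples have a common root with shape in $(-1,1]$, their difference has at least three sign changes.
\end{lemma}

\begin{proof}
Let $D=\widetilde G-G$. For any $h$, the right-hand side equals $\int h^Ts_\gamma'D$. If $D(y)>0$, there is an $i$ with $\widetilde z_i\leq y<z_i$. If moreover $D(y')<0$ for some $y'>y$, there is a $j$ with $z_j\leq y'<\widetilde z_j$, and necessarily $j>i$. The same holds with the two samples exchanged. Hence the step function $D$ has at most two sign changes. By Lemma~\ref{lem:cheb}(iii), we can choose a unit vector $h$ with $h^Ts_\gamma'D\geq0$ almost everywhere. This proves the identity.

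For the last claim, suppose that there are at most two sign changes, and apply the identity to the residuals at the common root. The right-hand side vanishes by \eqref{eq:grad}. Since $h^Ts_\gamma'$ has at most two zeros, $G=\widetilde G$, a contradiction.
\end{proof}

\subsection{Proofs of Theorems~\ref{th1}, \ref{th2} and~\ref{th3}}

\begin{proof}[Proof of Theorem~\ref{th1}]
Write $\av\phi=k^{-1}\sum_i\phi(z_i)$ for averages over the residuals. We use the following fact. If $\av\phi=0$, if $\phi$ is negative before some point $z_*$ and positive after it, and if $w$ is strictly increasing, then
\begin{equation}\label{eq:cov}
\av{\phi w}=\av{\phi\,(w-w(z_*))}>0.
\end{equation}

\emph{Step 1: the Hessian in $(\mu,\sigma)$.} By \eqref{eq:grad}, $(\mu,\sigma)$ is critical if and only if $\av{s[w]}=0$ for all $w\in\mathcal V^0$. The choices $w=1$ and $w=t^\gamma$ give
\begin{equation}\label{eq:crit}
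\av{1-t}=0,\qquad\av{(1+\gamma-t)t^\gamma}=0.
\end{equation}
Define $B(v,w)=\av{s[v]'w}$. By \eqref{eq:grad}, the Hessian of $L$ in $(\mu,\sigma)$ at a critical point is $-k\sigma^{-2}$ times the matrix of $B$ in a basis of $\mathcal V^0$. Let $w_0=q_{-\gamma}-\av{tq_{-\gamma}}$. This function is strictly increasing and $\av{tw_0}=0$. By \eqref{eq:sprime},
\[
s[1]'=t,\qquad s[w_0]'=(1+\gamma-t)t^\gamma+tw_0.
\]
Together with \eqref{eq:crit} and \eqref{eq:cov}, this yields $B(1,1)=1$, $B(1,w_0)=B(w_0,1)=0$ and
\[
B(w_0,w_0)=\av{(1+\gamma-t)t^\gamma w_0}+\av{tw_0^2}>0.
\]
Every critical point is therefore a non-degenerate local maximum.

\emph{Step 2: proof of (a).} Use the coordinates $z_1\in\bbR$ and $\tau=e^{-\gamma z_1}/\sigma\in(0,\bar\tau)$, where $\bar\tau=\infty$ if $\gamma\geq0$ and $\bar\tau=1/(|\gamma|(x_k-x_1))$ otherwise. Then $z_i=z_1+\zeta_i$ with $\zeta_i=q_\gamma^{-1}(\tau(x_i-x_1))$, and
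\[
L/k=\log\tau-z_1-(1+\gamma)\av\zeta-e^{-z_1}\av{e^{-\zeta}}.
\]
This is strictly concave in $z_1$, with maximum
\[
\varphi(\tau)=\log\tau-(1+\gamma)\av\zeta-\log\av{e^{-\zeta}}-1.
\]
Since $1/k\leq\av{e^{-\zeta}}\leq1$, we have $\varphi\to-\infty$ as $\tau\to0$, and also as $\tau\to\bar\tau$ if $\gamma\leq0$. If $0<\gamma<k-1$, then, as $\tau\to\infty$,
\[
\varphi(\tau)=\{1-(1+1/\gamma)(1-1/k)\}\log\tau+O(1)\to-\infty.
\]
So $\varphi$ attains its maximum. By Step 1 all its critical points are strict local maxima, hence there is only one. Smoothness follows from the implicit function theorem.

\emph{Step 3: the variation of the profile score.} From now on the residuals are taken at the maximizer in $(\mu,\sigma)$. Then $S(\gamma;x)=k\av{s[v]}$ for every $v\in\mathcal V$ with $h_1=1$. By Step 1, we can choose such a $v$ so that, at the given sample $x$,
\begin{equation}\label{eq:orth}
B(v,w)=0\qquad\text{for all }w\in\mathcal V^0.
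\end{equation}
Keep this function $v$ fixed and move $x$ with velocity $\delta\in\bbR^k$. By \eqref{eq:grad}, the residual $z_i$ has velocity $\delta_ie^{-\gamma z_i}/\sigma-w(z_i)$, where $w\in\mathcal V^0$ accounts for the motion of $(\mu,\sigma)$. Because of \eqref{eq:orth},
\begin{equation}\label{eq:dS}
\frac d{d\varepsilon}S(\gamma;x+\varepsilon\delta)\Big|_{\varepsilon=0}=\frac1\sigma\sum_{i=1}^k\omega_i\delta_i,\qquad\omega_i=e^{-\gamma z_i}s[v]'(z_i).
\end{equation}
Relation \eqref{eq:orth} also says that $\sum\omega_i=\sum\omega_ix_i=0$.

\emph{Step 4: the signs of the $\omega_i$.} Suppose first that $\gamma>1$, and write $v=z/\gamma+c_0+c_1w_0$. By \eqref{eq:sprime} and two applications of \eqref{eq:cov},
\[
B(z,w_0)=\av{(1-t)w_0}+\av{tw_0\,z}>0.
\]
Since $0=B(v,w_0)=B(z,w_0)/\gamma+c_1B(w_0,w_0)$, we get $c_1<0$, and so $v''=-c_1\gamma t^\gamma>0$.

Thus $s[v]'$ has at most two zeros, by Lemma~\ref{lem:cheb}(i) if $\gamma>1$ and by Lemma~\ref{lem:cheb}(ii) if $\gamma\leq1$. As $k\geq3$, the $\omega_i$ are not all zero. As they annihilate the affine functions of $x$, they have at least two sign changes. Hence $s[v]'$ has exactly two zeros, both in $(z_1,z_k)$, and Lemma~\ref{lem:cheb}(ii) shows that $v''>0$ also when $\gamma\leq1$. By Lemma~\ref{lem:cheb}(i), $s[v]'$ is negative between its zeros and positive outside.

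Let $\xi_1<\xi_2$ be the images of these zeros under $Q_\theta$. Assume that the piecewise linear function $\phi$ with $\phi(x_i)=\delta_i$ is convex, and let $l$ be the affine function that agrees with $\phi$ at $\xi_1$ and $\xi_2$. Then
\[
\sum_i\omega_i\delta_i=\sum_i\omega_i(\phi-l)(x_i)\geq0,
\]
because each term is non-negative. In case of equality, the convex function $\phi-l$ vanishes at $x_1$, at $x_k$ and at an intermediate point where $\omega_i<0$. Then $\phi$ is affine.

\emph{Step 5: proof of (b).} Let $x\preceq y$, $\delta=y-x$ and $x^\varepsilon=x+\varepsilon\delta$ for $0\leq\varepsilon\leq1$. Let $\kappa_i>0$ be the successive slopes of $y$ against $x$. The slopes of $\delta$ against $x^\varepsilon$ are $(\kappa_i-1)/(1-\varepsilon+\varepsilon\kappa_i)$, which is a strictly increasing function of $\kappa_i$. So $\delta$ is a convex function of $x^\varepsilon$, and it is affine only if all the $\kappa_i$ are equal. It remains to apply Step 4 at $x^\varepsilon$ and integrate \eqref{eq:dS} over $\varepsilon$.
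\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
We use the standard argument for increasing differences (Topkis \cite{T78}). Let $x\preceq y$ and $g=\hg_\Gamma(x)$. For $g'<g$ in $\Gamma$, integrating Theorem~\ref{th1}(b) gives
\[
L_p(g;y)-L_p(g';y)\geq L_p(g;x)-L_p(g';x)\geq0.
\]
Hence $\hg_\Gamma(y)\geq\hg_\Gamma(x)$. If $\eta\leq\eta_+$ on $[Z_1,Z_k]$, then $W[\eta_+]'/W'$ is non-decreasing there, so that $M\preceq W[\eta_+](Z)$. The lower bound is symmetric. The bounds are attained because $\hg_\Gamma$ is invariant under increasing affine maps. This proves (a).

By (a), $p_+(\gamma,y)$ is non-decreasing and $p_-(\gamma,y)$ is non-increasing in $\gamma$, so $\mathcal I$ is an interval. If $\eta\leq\gamma_0+a_+$, then
\[
p_+(\gamma_0,\hg_\Gamma(M))\geq p_+(\gamma_0,Y[\gamma_0+a_+]).
\]
The right-hand side is a $p$-value, so it is at most $\alpha/2$ with probability at most $\alpha/2$. The same reasoning applies to $p_-$.
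\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
(a) The relation $x\preceq y$ means that each ratio $(x_{i+1}-x_i)/(x_i-x_{i-1})$ is at most the corresponding ratio for $y$. For the sample $W[\gamma+a](Z)$, each of these ratios increases strictly from $0$ to $\infty$ as $\gamma$ runs through $\bbR$. By Theorem~\ref{th1}(b), the continuous map
\begin{equation}\label{eq:map}
\gamma\mapsto S\big(\hg;W[\gamma+a](Z)\big)
\end{equation}
is strictly increasing and takes values on both sides of $S(\hg;M)=0$. It has therefore a unique zero $\gamma^*$. The profile score is invariant under increasing affine maps, and the critical point of Theorem~\ref{th1}(a) is equivariant. Thus the shape of $\theta^*$ must be $\gamma^*$, and exactly one choice of $(\mu^*,\sigma^*)$ moves the critical point to $(\widehat\mu,\widehat\sigma)$. The formula with $\vartheta$ follows from the same equivariance.

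(b) Let $d=W-Q^a_{\theta^*}$. Its derivative has the sign of $\psi=\log W'-\log(Q^a_{\theta^*})'$, and $\psi'=\eta-a-\gamma^*$. Suppose that $\eta-a$ is non-increasing, so that $\psi$ is concave on $[Z_1,\infty)$.

The samples $M$ and $Q^a_{\theta^*}(Z)$ have the common root $\hth$. By Lemma~\ref{lem:cross}, either they coincide or $(d(Z_i))$ has at least three sign changes. In both cases $d$ has three zeros $y_1<y_2<y_3$ in $[Z_1,Z_k]$. By Rolle's theorem, $\psi$ has two zeros in $(y_1,y_3)$. By concavity, $\psi\leq0$ on $[y_3,\infty)$. Hence $d\leq0$ on $[y_3,\infty)$. If $\eta-a$ is non-decreasing, $\psi$ is convex and the signs are reversed.
\end{proof}

\subsection{The matching parameter for large $k$}

In this subsection $\Gamma\subset(-1/2,\infty)$ is a compact interval. Appendix~\ref{app} provides an envelope $\cE(z)=e^{\beta z}+e^{-Cz}$ for $v_g$, $s_g$ and their derivatives, with $\int\cE^2d\Lambda<\infty$. This integrability implies
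\begin{equation}\label{eq:env}
\max_i\cE(Z_i)=o_P(\sqrt k),\qquad k^{-3/2}\sum_{i=1}^k\cE(Z_i)^3=o_P(1).
\end{equation}
Since $s[v]\Lambda'=-(v\Lambda')'$, integration by parts gives
\begin{equation}\label{eq:info}
\int s_g\,d\Lambda=0,\qquad\int s_g'v_g^T\,d\Lambda=\int s_gs_g^T\,d\Lambda=I_g.
\end{equation}
The matrix $I_g$ is positive definite and continuous in $g$. Let
\[
\Delta_k(g)=k^{-1/2}\sum_{i=1}^ks_g(Z_i).
\]
We have $\bbE\|\Delta_k(g)-\Delta_k(g')\|^2=O(|g-g'|^2)$ uniformly in $k$. By Kolmogorov's criterion, $(\Delta_k)$ is tight in $C(\Gamma,\bbR^3)$.

\begin{proposition}\label{prop:match}
Let $a=a_k$ with $a_k(z)=\lambda k^{-1/2}e^{\rho z}$, $\lambda\in\bbR$ and $\rho\leq0$. With probability tending to one, $\vartheta(g)$ exists for all $g\in\Gamma$. Uniformly on $\Gamma$,
\[
\sqrt k\,(\vartheta(g)-\theta_g)=-I_g^{-1}\big(\Delta_k(g)+\lambda b(g,\rho)\big)+o_P(1).
\]
\end{proposition}

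\begin{proof}
The point $\theta_g$ is a root for $Q^{a_k}_{\theta_g+h/\sqrt k}(Z)$ if and only if $h$ is a zero of
\[
\Psi_g(h)=k^{-1/2}\sum_{i=1}^ks_g\Big(q_g^{-1}\big(Q^{a_k}_{\theta_g+h/\sqrt k}(Z_i)\big)\Big).
\]
By Lemma~\ref{lem:taylor}(a), Taylor's formula and \eqref{eq:env}, uniformly for $g\in\Gamma$ and bounded $h$,
\[
\Psi_g(h)=\Delta_k(g)+\frac1k\sum_{i=1}^ks_g'(Z_i)\big\{v_g(Z_i)^Th+\lambda e^{-gZ_i}H_{g,\rho}(e^{Z_i})\big\}+o_P(1).
\]
The summands are continuous in $g$ and are $O(\cE(Z_i)^2)$, so the uniform law of large numbers applies. With \eqref{eq:info}, \eqref{eq:grad} and \eqref{eq:b}, it gives
\[
\Psi_g(h)=\Delta_k(g)+I_gh+\lambda b(g,\rho)+o_P(1).
\]
Given $\varepsilon>0$, there is thus a closed ball that the continuous map $h\mapsto h-I_g^{-1}\Psi_g(h)$ sends into itself for all $g\in\Gamma$, with probability at least $1-\varepsilon$ for large $k$. Brouwer's theorem provides a zero of $\Psi_g$ in this ball. By the uniqueness in Theorem~\ref{th3}(a), this zero is $\sqrt k(\vartheta(g)-\theta_g)$. The last display gives its expansion.
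\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{th2}(a), both suprema are attained at $M=W[\eta_k](Z)$. For this sample, the monotonicity of \eqref{eq:map} shows that $S(g;M)$ has the sign of $\gamma_0-\vartheta_1(g)$, where $\vartheta_1$ is the shape component of $\vartheta$. By Proposition~\ref{prop:match}, with probability tending to one, this sign is positive at $\min\Gamma$ and negative at $\max\Gamma$. Then $\hg=\hg_\Gamma(M)$ is interior to $\Gamma$ and $\vartheta_1(\hg)=\gamma_0$. Hence $\hg=\gamma_0+O_P(k^{-1/2})$ and, by tightness of $(\Delta_k)$,
\[
\sqrt k(\hg-\gamma_0)=\big(I_{\gamma_0}^{-1}\{\Delta_k(\gamma_0)+\lambda b(\gamma_0,\rho)\}\big)_1+o_P(1).
\]
The central limit theorem concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{th4}}

Now $\Gamma\subset(-1/2,1]$ and $a=0$. Since $W$ may be far from the GEV family, the likelihood has in general none of its usual asymptotic properties. We show that it recovers them whenever the fit underestimates some return level beyond the data. For a root $\hth$, write
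\[
\overline W=(W-\widehat\mu)/\widehat\sigma,\qquad\overline M=\overline W(Z),\qquad\widehat z_i=q_{\hg}^{-1}(\overline M_i).
\]
Then $\theta_{\hg}$ is a root for $\overline M$. In the next statement, $o_P$ and $O_P$ terms are taken to be zero outside $\mathcal A_k$, and are uniform over all the roots concerned.

\begin{proposition}\label{prop:good}
Let $W=W_k$ be any sequence in $\mathcal D$. Let $\mathcal A_k$ be the event that there is a root $\hth$ with $\hg\in\Gamma$ and $W(u)>Q_{\hth}(u)$ for some $u>Z_k$. There are deterministic $g_k\in\Gamma$ such that, on $\mathcal A_k$, every such root satisfies $\hg=g_k+o_P(1)$ and, uniformly for bounded $h$,
\begin{equation}\label{eq:quad}
L\big(\theta_{\hg}+h/\sqrt k;\overline M\big)-L\big(\theta_{\hg};\overline M\big)=-\tfrac12h^TI_{\hg}h+o_P(1).
\end{equation}
\end{proposition}

\begin{proof}
Let $\widehat G$ and $\Lambda_k$ be the empirical distribution functions of $(\widehat z_i)$ and $(Z_i)$. Recall that $\sup|\Lambda_k-\Lambda|=O_P(k^{-1/2})$.

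\emph{Step 1: an integral bound.} Let $d=W-Q_{\hth}$. Since $d'$ has the sign of a concave function, it cannot take the successive signs $+,-,+$. So $d$ cannot take the successive signs $-,+,-,+$. As $d(u)>0$ and $u>Z_k$, the sequence $(d(Z_i))$ has at most two sign changes, and so does $(\widehat z_i-Z_i)$. Lemma~\ref{lem:cross} and the equation $\sum_is_{\hg}(\widehat z_i)=0$ give a unit vector $h$ with
\begin{equation}\label{eq:L1}
\int|h^Ts_{\hg}'|\,|\widehat G-\Lambda_k|\leq k^{-1/2}\sup_\Gamma\|\Delta_k\|=O_P(k^{-1/2}).
\end{equation}

\emph{Step 2: the centre of the sample.} Let $K$ be a fixed compact interval with non-empty interior. By Lemma~\ref{lem:cheb}(ii) and compactness, $\int_K|h^Ts_g'|$ is bounded away from zero over $g\in\Gamma$ and unit vectors $h$. By \eqref{eq:L1}, there is a random point $y\in K$ with
\begin{equation}\label{eq:point}
\widehat G(y)=\Lambda(y)+O_P(k^{-1/2}).
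\end{equation}
Since $K$ is arbitrary and $\widehat G$ is monotone, it follows that
\begin{equation}\label{eq:GC}
\sup|\widehat G-\Lambda|=o_P(1).
\end{equation}
For $z\in[Z_1,Z_k]$ we have
\begin{equation}\label{eq:link}
\widehat G\big(q_{\hg}^{-1}(\overline W(z))\big)=\Lambda_k(z).
\end{equation}
Hence $q_{\hg}^{-1}(\overline W(j))=j+o_P(1)$ for $j=-1,0,1$, and so
\[
\log\frac{W(1)-W(0)}{W(0)-W(-1)}=\log\frac{q_{\hg}(1)}{-q_{\hg}(-1)}+o_P(1)=\hg+o_P(1).
\]
The left-hand side is deterministic. We take for $g_k$ its nearest point in $\Gamma$.

\emph{Step 3: the tails.} Apply \eqref{eq:point} with $K=[2j,2j+1]$ to obtain points $y_j$, $j=1,2,3$. Outside an event of vanishing probability, $0<\widehat G(y_j)<1$, so there are $y_j'\in[Z_1,Z_k]$ with $\overline W(y_j')=q_{\hg}(y_j)$. By \eqref{eq:point} and \eqref{eq:link}, $y_j'=y_j+O_P(k^{-1/2})$. The smooth function
\[
(\gamma,y_1,y_2,y_3)\mapsto\log\frac{q_\gamma(y_3)-q_\gamma(y_2)}{q_\gamma(y_2)-q_\gamma(y_1)}
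\]
has a positive derivative in $\gamma$, namely a mean over $(y_2,y_3)$ minus a mean over $(y_1,y_2)$. Solving first for the shape, then for the scale and the location, we find $\theta^\dagger=\theta_{\hg}+O_P(k^{-1/2})$ such that
\[
Q_{\theta^\dagger}(y_j')=q_{\hg}(y_j)=\overline W(y_j'),\qquad j=1,2,3.
\]
The concave function $\log\overline W{}'-\log Q_{\theta^\dagger}'$ has two zeros in $(y_1',y_3')$, so it is non-positive outside this interval. Therefore
\[
\overline W\geq Q_{\theta^\dagger}\ \text{ on }(-\infty,y_1'],\qquad\overline W\leq Q_{\theta^\dagger}\ \text{ on }[y_3',\infty).
\]
By Lemma~\ref{lem:taylor}(a) and \eqref{eq:env}, $q_{\hg}^{-1}(Q_{\theta^\dagger}(Z_i))=Z_i+o_P(1)$ uniformly in $i$. Using also the monotonicity of $\overline W$ and $2\leq y_1<y_3\leq7$, we obtain, outside an event of vanishing probability,
\begin{equation}\label{eq:dom}
\min(Z_i,0)-1\leq\widehat z_i\leq\max(Z_i,0)+7,\qquad1\leq i\leq k.
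\end{equation}

\emph{Step 4: the expansion.} By \eqref{eq:dom}, $\cE(\widehat z_i)=O(\cE(Z_i))$. Sum the expansion of Lemma~\ref{lem:taylor}(b) over $z=\widehat z_i$. The linear term vanishes because $\hth$ is a root, and the remainder is $o_P(1)$ by \eqref{eq:env}. It remains to show that $\int J_{\hg}\,d\widehat G=I_{\hg}+o_P(1)$.

On a fixed interval $[-R,R]$, the integrals of $J_g$ against $\widehat G$ and against $\Lambda$ differ by $o_P(1)$ uniformly in $g$, by \eqref{eq:GC}. By \eqref{eq:dom}, the contribution of the complement to the first integral is bounded by a constant times $\int_{|z|>R-7}\cE^2d\Lambda_k$. The expectation of this bound does not depend on $k$ and tends to zero as $R\to\infty$. This proves \eqref{eq:quad}.
\end{proof}

Uniformity in the return period comes from the next lemma. It says that the level sets of $\theta\mapsto Q_\theta(u)$ have uniformly bounded curvature.

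\begin{lemma}\label{lem:flat}
For $u\geq1$, the gradient $\nabla_\theta Q_\theta(u)$ is a positive multiple of a vector $\nu_u(\theta)$ with first coordinate $\sigma$. On compact sets of parameters, $\nu_u$ is bounded and Lipschitz, uniformly in $u\geq1$.
\end{lemma}

\begin{proof}
Let $n_j=\int_0^uw^je^{\gamma w}dw$. Then $\nabla_\theta Q_\theta(u)=n_1\nu_u(\theta)$ with $\nu_u(\theta)=(\sigma,1/n_1,n_0/n_1)^T$. Both $n_0$ and $n_1$ are bounded away from zero, and $n_0\leq n_1+q_\gamma(1)$, so $\nu_u$ is bounded. A non-negative variable with a log-concave density has an increasing failure rate, hence a coefficient of variation at most one \cite{BP65}. Thus $n_1^2\leq n_0n_2\leq2n_1^2$. The derivatives in $\gamma$ of the last two coordinates are $-n_2/n_1^2$ and $1-n_0n_2/n_1^2$. They are bounded in absolute value by $2/n_0$ and $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
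Consider arbitrary sequences $W=W_k\in\mathcal D$ and $u=u_k$. The event $\mathcal B_k=\mathcal B_k(W,u)$ requires $u>Z_k$, so we may assume $u\geq1$. For $g\in\Gamma$, let
\[
h_k(g)=\frac{I_g^{-1}\nu_u(\theta_g)}{\{\nu_u(\theta_g)^TI_g^{-1}\nu_u(\theta_g)\}^{1/2}},\qquad T_k(g)=-h_k(g)^T\Delta_k(g).
\]
Then $h_k(g)^TI_gh_k(g)=1$. By Lemma~\ref{lem:flat}, the denominator is bounded away from zero, and the functions $h_k$ are uniformly bounded and equicontinuous. Hence $(T_k)$ is tight in $C(\Gamma)$. Passing to subsequences along which $g_k$ and $h_k(g_k)$ converge, we see that $T_k(g_k)$ is asymptotically standard normal for every deterministic sequence $g_k\in\Gamma$.

The mean value theorem, Lemma~\ref{lem:flat} and Proposition~\ref{prop:match} with $\lambda=0$ give, uniformly for $g\in\Gamma$ and bounded $h$,
\begin{equation}\label{eq:sign}
Q_{\vartheta(g)}(u)-Q_{\theta_g+h/\sqrt k}(u)\quad\text{has the sign of}\quad T_k(g)-h_k(g)^TI_gh+o_P(1).
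\end{equation}

\emph{Upper bound.} On $\mathcal B_k$, take a root $\hth$ as in the definition of this event. Since $U(\hth,u)\geq Q_{\hth}(u)$, Proposition~\ref{prop:good} applies to it. The region $\mathcal R(\hth)$ and the limit $U(\hth,u)$ are equivariant, so we may replace $M$ by $\overline M$ and $\hth$ by $\theta_{\hg}$.

Fix $0<c'<c$. By \eqref{eq:quad}, outside an event of vanishing probability the region contains the ellipsoid
\begin{equation}\label{eq:ellipsoid}
\big\{\theta_{\hg}+h/\sqrt k:\ h^TI_{\hg}h\leq c'^2\big\}.
\end{equation}
Theorem~\ref{th3}(b) then gives
\[
Q_{\vartheta(\hg)}(u)\geq\overline W(u)>Q_{\theta_{\hg}+c'h_k(\hg)/\sqrt k}(u).
\]
By \eqref{eq:sign}, $T_k(\hg)\geq c'+o_P(1)$. Since $\hg=g_k+o_P(1)$, also $T_k(g_k)\geq c'+o_P(1)$. Therefore $\limsup_k\bbP(\mathcal B_k)\leq1-\Phi(c')$. Letting $c'\uparrow c$ proves the upper bound in \eqref{eq:wilks}, because the sequences were arbitrary.

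Proposition~\ref{prop:good} applies equally on $\bigcup_u\mathcal B_k(W,u)$. On that event, Theorem~\ref{th3}(b) shows that $\vartheta(\hg)$ lies outside the region, hence outside \eqref{eq:ellipsoid} except with vanishing probability. By Proposition~\ref{prop:match},
\[
\Delta_k(g_k)^TI_{g_k}^{-1}\Delta_k(g_k)\geq c'^2+o_P(1).
\]
The left-hand side is asymptotically $\chi^2_3$, which proves \eqref{eq:wilks3}.

\emph{Lower bound.} Take $W=q_{\gamma_0}$ with $\gamma_0$ interior to $\Gamma$, and $u=2\log k$, so that $\bbP(u>Z_k)\to1$. By the proof of Corollary~\ref{cor}, the maximizer over $\Gamma$ is a root with probability tending to one, and $\hg\to\gamma_0$ in probability. The uniqueness in Theorem~\ref{th3}(a) gives $\overline W=Q_{\vartheta(\hg)}$. By Proposition~\ref{prop:match} and Lemma~\ref{lem:taylor}(a), $\max_i|\widehat z_i-Z_i|=o_P(1)$. So \eqref{eq:GC} and \eqref{eq:dom} hold, and Step 4 above yields \eqref{eq:quad}.

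Fix $c''>c'>c$. With probability tending to one, the boundary of \eqref{eq:ellipsoid} does not meet the region, which is connected and hence contained in \eqref{eq:ellipsoid}. On this compact set, $h_k(\hg)^TI_{\hg}h\leq c'$ by the Cauchy--Schwarz inequality. By \eqref{eq:sign}, $\mathcal B_k$ occurs whenever $T_k(\gamma_0)>c''$, up to an event of vanishing probability. Thus $\liminf_k\bbP(\mathcal B_k)\geq1-\Phi(c'')$. Letting $c''\downarrow c$ ends the proof.
\end{proof}

\appendix

\section{Expansions of the residuals and of the likelihood}\label{app}

Fix a compact interval $\Gamma\subset(-1/2,\infty)$, $\rho\leq0$ and $\lambda\in\bbR$. Choose $\beta\in(0,1/2)$ with $-\beta<\min\Gamma$. We have
\[
v_g(z)=\Big(\int_0^zwe^{g(w-z)}dw,\ e^{-gz},\ \int_0^ze^{g(w-z)}dw\Big)^T.
\]
For $z\geq0$, the functions $v_g$ and $s_g$, and their partial derivatives in $(g,z)$ up to order three, are bounded by a polynomial in $z$ times $1+e^{-gz}$. For $z\leq0$, they grow at most exponentially. If $C$ is large enough, they are therefore all $O(\cE(z))$, where
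\[
\cE(z)=e^{\beta z}+e^{-Cz}\geq1,
\]
uniformly for $g$ in a neighbourhood of $\Gamma$. Bounds of the same kind appear in \cite{DF19}. Since $2\beta<1$, we have $\int\cE^2d\Lambda<\infty$. Also $\cE(z')=O(\cE(z))$ for $|z'-z|\leq1$.

\begin{lemma}\label{lem:taylor}
Let $\varepsilon_k\to0$, $a_k(z)=\lambda k^{-1/2}e^{\rho z}$ and $\theta=\theta_g+h/\sqrt k$. For $C$ large enough, the following hold as $k\to\infty$, uniformly for $g\in\Gamma$, bounded $h$ and $\cE(z)\leq\varepsilon_k\sqrt k$.
\begin{enumerate}
\item[(a)] The point $Q^{a_k}_\theta(z)$ lies in $q_g(\bbR)$, and
\[
q_g^{-1}\big(Q^{a_k}_\theta(z)\big)=z+k^{-1/2}\big\{h^Tv_g(z)+\lambda e^{-gz}H_{g,\rho}(e^z)\big\}+O\big(k^{-1}\cE(z)^2\big),
\]
where the term in braces is $O(\cE(z))$.
\item[(b)] We have
\[
\ell(\theta,q_g(z))-\ell(\theta_g,q_g(z))=\frac{h^Ts_g(z)}{\sqrt k}-\frac{h^TJ_g(z)h}{2k}+O\big(k^{-3/2}\cE(z)^3\big),
\]
where $J_g(z)=O(\cE(z)^2)$ is continuous in $(g,z)$ and $\int J_g\,d\Lambda=I_g$.
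\end{enumerate}
\end{lemma}

\begin{proof}
(a) By definition,
\[
Q^{a_k}_\theta(z)=\frac{h_2}{\sqrt k}+\Big(1+\frac{h_3}{\sqrt k}\Big)\int_0^ze^{gw}\exp\Big(\frac{h_1w+\lambda q_\rho(w)}{\sqrt k}\Big)dw.
\]
For $w$ between $0$ and $z$, the numerator in the last exponential is $O(|z|(1+e^{\rho z}))=O(\cE(z))$. This exponential can thus be expanded to first order. For $C$ large enough, we get
\[
e^{-gz}\big(Q^{a_k}_\theta(z)-q_g(z)\big)=k^{-1/2}\big\{h^Tv_g(z)+\lambda e^{-gz}H_{g,\rho}(e^z)\big\}+O\big(k^{-1}\cE(z)\big),
\]
and the term in braces is $O(\cE(z))$. The right-hand side therefore tends to zero uniformly. The claim follows from the identity $e^{-gz}(q_g(\zeta)-q_g(z))=q_g(\zeta-z)$ and from $q_g^{-1}(y)=y+O(y^2)$ as $y\to0$.

(b) Move the parameter along the segment from $\theta_g$ to $\theta$ in unit time. By \eqref{eq:grad}, the residual of $q_g(z)$ has speed $O(k^{-1/2}\cE(z))=o(1)$ as long as it stays within distance one of $z$. It is thus defined, and stays within that distance, along the whole segment. Differentiating \eqref{eq:grad} shows that the derivatives of $\ell$ in $\theta$ of order $j\leq3$ are $O(\cE(z)^j)$ on the segment. Taylor's formula gives the expansion, with $J_g(z)=-\nabla^2_\theta\ell(\theta_g,q_g(z))$.

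Finally, by \eqref{eq:grad}, the columns of $J_g-s_g'v_g^T$ are linear in $s_g$ and $\partial_gs_g$, with coefficients that do not depend on $z$. Both functions have mean zero under $\Lambda$, because the first identity in \eqref{eq:info} holds for every $g$. The second identity in \eqref{eq:info} then gives $\int J_g\,d\Lambda=I_g$.
\end{proof}

\end{document}
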